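\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fk}{\mathbb{F}_k}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Yc}{\mathcal{Y}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\poly}{poly}

\title{Regularization Can Destroy the Approximability\\ of Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem $\max\{g(A)-\ell(A):A\in\Fc\}$, where $g$ is non-negative and submodular, $\ell$ is a non-negative modular cost, and $\Fc$ is down-closed. For the standard constraints, algorithms for maximizing $g$ have been adapted one at a time to give $\E[g(S)-\ell(S)]\ge\alpha g(OPT)-\ell(OPT)$ with a constant $\alpha$. We prove that no general principle lies behind these results. For every $\epsilon>0$ we construct a constraint on $n$ elements, with a parameter $k=n^{\Omega(1)}$, over which every non-negative submodular function can be maximized as well as over a matroid, up to a factor $1-o(1)$, using polynomially many value queries. Yet if each element costs $k^{-5}$, the coefficient $\alpha$ drops to $O(k^{\epsilon-1})$ unless $2^{n^{\Omega(1)}}$ queries are made. This happens for monotone $g$ with $|OPT|\le k$, where the best singleton already achieves $1/k$. Adding one cardinality constraint has the same effect. A second construction gives a gap of $n^{\Omega(1)}$ with a polynomial-time algorithm on the easy side and NP-hardness, under randomized reductions, on the other. The main tool is an analogue of the blowing-up lemma for arbitrary monotone submodular functions.
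\end{abstract}

\section{Introduction}
Coverage, cut, rank and entropy functions all have diminishing returns. Many selection problems therefore take the form
\begin{equation}\label{eq:plain}
\begin{aligned}
\max\quad & g(A)\\
\mathrm{s.t.}\quad & A\in\Fc\subseteq 2^\Omega,
\end{aligned}
\end{equation}
with $g\colon 2^\Omega\to\R_+$ submodular and $\Fc$ closed under taking subsets. If elements have prices, or if a penalty is used to keep the solution small, one obtains the \emph{regularized} problem
\begin{equation}\label{eq:reg}
\begin{aligned}
\max\quad & g(A)-\ell(A)\\
\mathrm{s.t.}\quad & A\in\Fc\subseteq 2^\Omega,
\end{aligned}
\end{equation}
with $\ell(A)=\sum_{e\in A}\ell_e$ and $\ell_e\ge0$. We call $g(A)-\ell(A)$ the \emph{profit} of $A$ and write $OPT$ for an optimal solution of~\eqref{eq:reg}. Profits can be negative, and the customary goal is a feasible set $S$ with
\begin{equation}\label{eq:guarantee}
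\E[g(S)-\ell(S)]\ \ge\ \alpha\, g(OPT)-\ell(OPT).
\end{equation}

\citet{LYG21} reached $\alpha=1/e$, up to an arbitrarily small error, for non-monotone $g$ under a matroid constraint, under a cardinality constraint, and without a constraint. They did so by reworking several existing algorithms separately. Their results, and those that followed, suggest a general question.

\begin{quote}
\emph{If problem~\eqref{eq:plain} has a constant-factor approximation over a down-closed family $\Fc$, can~\eqref{eq:guarantee} be achieved over $\Fc$ with a constant $\alpha$?}
\end{quote}

A positive answer would make the case-by-case work unnecessary. It is also plausible: a cost only encourages us to drop elements, and a down-closed family always allows this. For modular $g$ the answer is yes, since elements of negative profit can be deleted in advance. We show that for submodular $g$ the answer is no, and that the loss can be almost as large as the trivial bound permits.

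\subsection{Related works}
For problem~\eqref{eq:plain} under a matroid constraint, the ratio $1-1/e$ is achievable for monotone $g$ \citep{CCPV11}. For general $g$, the ratio $1/e$ of \citet{FNS11} was raised in several steps to $0.401$ \citep{BF24} and then to $2\sqrt3-3$ \citep{AD26}. \citet{CGLSZ27} recently characterized the optimal constant.

Guarantees of the form~\eqref{eq:guarantee} were introduced for monotone $g$ by \citet{SVW17}. Faster algorithms, based on a distorted objective, are due to \citet{Fel21} and \citet{HFWK19}. \citet{LYG21} treated non-monotone $g$, and \citet{Qi22} improved their coefficient by guessing $\ell(OPT)$ and adding it to the relaxation as a budget.

The closest lower bounds are those of \citet{BF22}, later extended by \citet{Qi22}. Without a constraint, costs lower the achievable coefficient from $1$ to $1-1/e$ for monotone $g$, and from $1/2$ to at most $0.478$ for general $g$. These are losses of a constant factor, and we know of no earlier example in which costs lose more. \citet{Qi22} does prove an unbounded loss over matroids when the linear term is a \emph{reward}. That is a different phenomenon, since a reward can force the solution to be a base.

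Regularization is the Lagrangian form of a budget constraint. For modular objectives, a budget can be added to any down-closed problem at the price of replacing the ratio $\alpha$ by $\alpha/(1+\alpha)-\epsilon$ \citep{KST21}. For submodular objectives, constant ratios survive a budget when the constraint has a monotone contention resolution scheme \citep{CVZ14}, or when it is a $p$-system with constant $p$ and $g$ is monotone \citep{BV14}. Our results show that some such assumption is necessary.

We use several earlier ideas. Our hard objectives are built from a variant of the expander-based rank functions of \citet{BH18}. The polynomial-time construction uses the codes of \citet{PV05} with the analysis of \citet{GUV09}. Using list decoding to turn a query bound into NP-hardness is an idea of \citet{DV12}. Our main inequality is modelled on the blowing-up lemma of \citet{AGK76}, and its proof is an induction on coordinates, as in \citet{Tal95}. Distributions of polynomial support that are good for all submodular functions at once also appear in \citet{AUV26}, where they imitate a uniformly random set.

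\subsection{Our contributions}
We prove three separations.

\begin{itemize}
\item The first concerns value queries and is nearly tight.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are $c>0$ and infinitely many $n$ for which there exist a down-closed family $\Fc$ on $n$ elements and an integer $k\ge n^c$ with the following properties.
\begin{enumerate}
\item[(a)] For every non-negative submodular $g$, a randomized algorithm using $\poly(n)$ value queries outputs $\poly(n)$ partition matroids contained in $\Fc$. With probability at least $1-1/k$, one of them contains a set of value at least $(1-13/k)\max_{A\in\Fc}g(A)$.
\item[(b)] Let $\ell(A)=|A|/k^5$. For every randomized algorithm that makes at most $2^{n^c}$ value queries and returns $S\in\Fc$, there is a non-negative monotone submodular $g$ with
\[
|OPT|\le k,\qquad g(OPT)-\ell(OPT)\ge k/2,\qquad \E[g(S)-\ell(S)]\le k^{\epsilon}.
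\]
\end{enumerate}
\end{theorem}

Run an $\alpha$-approximation algorithm on each matroid from~(a) and keep the best result. This gives the ratio $(1-14/k)\alpha$ over $\Fc$. Thus $\Fc$ inherits every matroid ratio, monotone or not.

In~(b) we have $\ell(OPT)\le k^{-4}$. Hence~\eqref{eq:guarantee} fails for $\alpha>4k^{\epsilon-1}$, even if $\ell(OPT)$ is multiplied by $k^4$. On the other hand, the profit of a non-empty set is at most the sum of the profits of its singletons. So the best feasible set of size at most one achieves $\alpha=1/k$ whenever $|OPT|\le k$.

The same instances show that a cardinality bound cannot be added to an arbitrary constraint.

\begin{corollary}\label{cor:card}
For these $\Fc$ and $k$, no algorithm making at most $2^{n^c}$ value queries maximizes monotone submodular functions over $\{A\in\Fc:|A|\le k\}$ with a ratio larger than $4k^{\epsilon-1}$.
\end{corollary}

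\item Theorem~\ref{thm:main}(a) bounds queries and not running time, because its constraint contains a random code. An algebraic code gives polynomial time, with a smaller polynomial gap.

\begin{theorem}\label{thm:time}
There are $c>0$ and an infinite sequence of down-closed families $\Fc$, with polynomial-size descriptions and a polynomial-time membership test, for which the algorithm of Theorem~\ref{thm:main}(a) runs in polynomial time, with $k\ge n^c$. For monotone $g$ and uniform costs, the guarantee~\eqref{eq:guarantee} with $\alpha=n^{-c}$ requires more than $2^{n^c}$ value queries. If $g$ is given by a circuit, it cannot be achieved in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\item The natural way to reduce~\eqref{eq:reg} to~\eqref{eq:plain} is to replace the profit by a submodular surrogate. We show that a useful monotone surrogate need not exist, whatever the computational resources.

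\begin{theorem}\label{thm:surrogate}
For every $\epsilon\in(0,1)$ and infinitely many $k$ there is a weighted coverage function $g$ on $\poly(k)$ elements with the following property. Let $\ell(A)=|A|/k^5$, and let $h\ge0$ be a monotone submodular function with
\[
h(S)\le\max_{A\subseteq S}\,[g(A)-\ell(A)]\qquad\text{for all }S.
\]
Then some set $O$ with $|O|\le k$ has $g(O)-\ell(O)\ge k-1$ and $h(O)\le k^\epsilon$.
\end{theorem}
\end{itemize}

All three theorems come from one random set $Y$, a kind of Hamming ball, which takes only polynomially many values. For \emph{every} bounded monotone submodular function, a random element adds almost nothing to $Y$. Making $Y$ feasible therefore lets an algorithm ignore most of the ground set. For \emph{one} coverage function, however, the value of $Y$ is spread over so many elements that a tiny price cancels almost all of it. With that price $Y$ is useless, and the algorithm is left with a hard search problem. A large independent sample has the first property and not the second. The difficulty is to obtain both.

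\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:span} constructs $Y$ and proves Theorem~\ref{thm:surrogate}, and Section~\ref{sec:constraint} defines the constraint. Sections~\ref{sec:easy} and~\ref{sec:hard} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:time} proves Theorem~\ref{thm:time}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set Functions}
We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. For a set function $f$ we put $f(A\mid B)=f(A\cup B)-f(B)$, and we omit the braces around singletons. The function $f$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is \emph{monotone} if $f(A)\le f(B)$ whenever $A\subseteq B$.

If $h$ is monotone and submodular, then $h(A\mid B)$ does not increase when $B$ grows, and
\begin{equation}\label{eq:triangle}
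h(A\mid B)\le h(C\mid B)+h(A\mid B\cup C)\qquad\text{for all }A,B,C.
\end{equation}
The minimum of such a function and a constant is again monotone and submodular. We denote by $\Hc(\Gamma)$ the class of monotone submodular functions $2^\Gamma\to[0,1]$.

\subsection{Random Subsets}
Let $S(\eta)$ be the random set that keeps each element of $S$ independently with probability $\eta$. The following standard lemma does not require independence.

\begin{lemma}[\citealp{FMV11,BFNS14}]\label{lem:sample}
Let $f\colon2^\Omega\to\R_+$ be submodular and let $X\subseteq\Omega$ be a random set.
\begin{enumerate}
\item[(i)] If $\Pr[e\in X]\le\theta$ for all $e$, then $\E f(X)\ge(1-\theta)f(\varnothing)$.
\item[(ii)] If $\Pr[e\in X]=\theta$ for all $e$, then $\E f(X)\ge\theta f(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the elements so that $\theta_i=\Pr[e_i\in X]$ is non-increasing. Put $P_i=\{e_1,\dots,e_i\}$, $\theta_0=1$ and $\theta_{|\Omega|+1}=0$. Submodularity gives $f(X)\ge f(\varnothing)+\sum_{e_i\in X}f(e_i\mid P_{i-1})$. Hence $\E f(X)\ge\sum_{i=0}^{|\Omega|}(\theta_i-\theta_{i+1})f(P_i)$, and all terms of this sum are non-negative.
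\end{proof}

\subsection{Constraints and Oracles}
A \emph{partition matroid} consists of the sets that meet each part of a fixed partition of $\Omega$ in at most a prescribed number of elements. Algorithms know $\Fc$ and $\ell$. They may query $g$ on any set, feasible or not, and must return a feasible set. The query lower bounds allow unlimited computation. Constants and degrees of polynomials may depend on $\epsilon$.

\section{Spanning Sets}\label{sec:span}
This section constructs the random set $Y$. Its first property is the following.

\begin{definition}
A random subset $Y$ of a finite set $\Gamma$ is \emph{$\kappa$-spanning} if $\E\,h(x\mid Y)\le\kappa$ for every $h\in\Hc(\Gamma)$, where $x$ is uniform in $\Gamma$ and independent of $Y$.
\end{definition}

\subsection{Independent Samples}
We start by comparing an independent sample with an arbitrary fixed set.

\begin{lemma}\label{lem:iid}
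Let $T=\{x_1,\dots,x_s\}$, where $x,x_1,\dots,x_s$ are independent and uniform in $\Gamma$. For every $Q_0\subseteq\Gamma$ and $h\in\Hc(\Gamma)$,
\[
\E\,h(x\mid T)\le\frac1s\,h(Q_0\mid\varnothing)+\E\,h(x\mid Q_0).
\]
\end{lemma}

\begin{proof}
For each $i$ we have $\E\,h(x\mid T)\le\E\,h(x_i\mid\{x_1,\dots,x_{i-1}\})$. Summing over $i$ gives $s\,\E\,h(x\mid T)\le\E\,h(T\mid\varnothing)$. By~\eqref{eq:triangle} and submodularity, $h(T\mid\varnothing)\le h(Q_0\mid\varnothing)+\sum_ih(x_i\mid Q_0)$.
\end{proof}

\subsection{A Product Lemma}
Let $T$ and $Q$ be independent random subsets of $\Gamma$, and let $(T_i,Q_i)$, $i\in[D]$, be independent copies of this pair. Define
\[
B_{D,r}(T,Q)=\bigcup_{I\subseteq[D],\ |I|\le r}\bigl\{e\in\Gamma^D:\ e_i\in Q_i\text{ for }i\in I,\ \ e_i\in T_i\text{ for }i\notin I\bigr\}.
\]
For $Q=\Gamma$ this is the Hamming ball of radius $r$ around the box $T_1\times\dots\times T_D$.

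\begin{lemma}\label{lem:product}
Let $a,b\ge0$. Suppose that $Q$ is $b$-spanning and that, for every possible value $Q_0$ of $Q$ and every $h\in\Hc(\Gamma)$,
\begin{equation}\label{eq:hyp}
\E\,h(x\mid T)\le a\,h(Q_0\mid\varnothing)+\E\,h(x\mid Q_0).
\end{equation}
Then $B_{D,r}(T,Q)$ is $\kappa(D,r)$-spanning in $\Gamma^D$, where
\[
\kappa(D,r)=\binom{D}{r+1}a^{r+1}+bD(1+a)^D.
\]
\end{lemma}

\begin{proof}
We use induction on $D$ and allow $r=-1$.

\noindent\textbf{Basis step:} If $r=-1$, the set is empty and $\kappa(D,-1)\ge1$, so the claim holds. If $D=0$ and $r\ge0$, the set is the whole one-point space and is $0$-spanning.

\noindent\textbf{Induction step:} Let $D\ge1$, $r\ge0$ and $h\in\Hc(\Gamma^D)$. Write a uniform point as $e=(y,x)$, with $y\in\Gamma^{D-1}$ and $x\in\Gamma$. Let $B'=B_{D-1,r}$ and $B''=B_{D-1,r-1}$ be built from the first $D-1$ pairs, and put $W=B''\times Q_D$. Then
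\[
B:=B_{D,r}=(B'\times T_D)\cup W.
\]
Apply~\eqref{eq:triangle} with $C=\{y\}\times T_D$ and shrink the conditioning sets. This gives
\begin{equation}\label{eq:split}
h(e\mid B)\le h\bigl(\{y\}\times T_D\mid B'\times T_D\bigr)+h\bigl(e\mid W\cup(\{y\}\times T_D)\bigr).
\end{equation}

For fixed $T_D$, the function $S\mapsto h(S\times T_D)$ belongs to $\Hc(\Gamma^{D-1})$. Since $T_D$ is independent of $(y,B')$, the first term of~\eqref{eq:split} has expectation at most $\kappa(D-1,r)$.

For the second term, fix $y$, $B''$ and $Q_D$, which are independent of $(x,T_D)$. The function $S\mapsto h(W\cup(\{y\}\times S))$ belongs to $\Hc(\Gamma)$. We apply~\eqref{eq:hyp} to it with $Q_0=Q_D$, drop $W$ from the conditioning in the last marginal, and average. The expectation of the second term is then at most
\[
a\,\E\,h\bigl(\{y\}\times Q_D\mid B''\times Q_D\bigr)+\E\,h\bigl((y,x)\mid\{y\}\times Q_D\bigr)\le a\,\kappa(D-1,r-1)+b.
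\]
Here we used the induction hypothesis for $S\mapsto h(S\times Q_D)$, and the spanning property of $Q_D$ for $S\mapsto h(\{y\}\times S)$.

Finally, $\kappa(D-1,r)+a\kappa(D-1,r-1)+b\le\kappa(D,r)$ by Pascal's identity.
\end{proof}

Take $Q=\Gamma$ and let $T$ be as in Lemma~\ref{lem:iid}. We obtain
\[
\E\,h(e\mid B_{D,r})\le\binom{D}{r+1}s^{-(r+1)}\qquad\text{for all }h\in\Hc(\Gamma^D).
\]
If $h(S)$ indicates whether $S$ meets a fixed set $U$, this says that a random ball is likely to hit $U$ unless $U$ is very sparse. In this sense Lemma~\ref{lem:product} is a blowing-up lemma for submodular functions.

\subsection{Balls of Constant Radius}
The last bound is useful only when $s$ exceeds roughly $D/r$. We need much smaller lists of symbols, and we get them by iterating the lemma.

\begin{lemma}\label{lem:gadget}
Let $m,t\ge1$ and $w\ge2$ be integers, and put $d=w^t$. There is a $(1/d)$-spanning random subset $G$ of $\Z_m^d$, with a translation-invariant distribution, that has the following property. For each value of $G$ there are lists $L_1,\dots,L_d\subseteq\Z_m$, each of size at most $tw^2$, such that every $v\in G$ has $v_p\notin L_p$ for at most $(3t)^t$ positions $p$.
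\end{lemma}

\begin{proof}
Let $G^{(0)}=\Z_m$. For $j=1,\dots,t$, let $T^{(j)}$ consist of $w^2$ independent uniform points of $\Z_m^{w^{j-1}}$, and define
\[
G^{(j)}=B_{w,3t}\bigl(T^{(j)},G^{(j-1)}\bigr)\subseteq\Z_m^{w^j}.
\]
All these distributions are translation-invariant. We take $G=G^{(t)}$.

By Lemmas~\ref{lem:iid} and~\ref{lem:product} with $a=w^{-2}$, the set $G^{(j)}$ is $\kappa_j$-spanning, where $\kappa_0=0$ and
\[
\kappa_j=\binom{w}{3t+1}w^{-2(3t+1)}+\kappa_{j-1}\,w\,(1+w^{-2})^w\le w^{-3t}+w^2\kappa_{j-1}.
\]
The inequality uses $(1+w^{-2})^w\le2\le w$. Hence $\kappa_t\le w^{-3t}\sum_{j<t}w^{2j}\le w^{-t}$.

We show by induction that $G^{(j)}$ has lists of size at most $jw^2$, with at most $(3t)^j$ exceptional positions per point. For $j=0$ use the empty list. A point of $G^{(j)}$ consists of $w$ blocks. At each position of block $i$, take the list of the $i$-th copy of $G^{(j-1)}$, and add the at most $w^2$ symbols that the $i$-th copy of $T^{(j)}$ uses at this position. A block taken from $T^{(j)}$ then has no exceptional position. At most $3t$ blocks are taken from $G^{(j-1)}$, and each has at most $(3t)^{j-1}$.
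\end{proof}

\subsection{Small Projections}\label{sec:param}
We now fix the parameters for the rest of the paper. Given an integer $u\ge6$, define the constants
\[
\rho=\frac1{5u},\qquad t=5u(5u+1),\qquad R=(3t)^t,\qquad m=w^{5u},\qquad d=w^t,
\]
where $w$ is the least power of two with $w\ge2R$. Note that $m^\rho=w$ and $d^\rho=wm$. The only growing parameter is $D$, a sufficiently large multiple of $5u$. Put
\[
k=w^{uD},\qquad M=m^D=k^5,\qquad\tau_0=w^{5D}=k^{5/u},\qquad\Omega=(\Z_m^d)^D,\qquad n=|\Omega|=k^{5d}.
\]

For $p\in[d]^D$, let $\pi_p\colon\Omega\to\Z_m^D$ read one position from each block:
\[
\pi_p(e)=(e_{1,p_1},\dots,e_{D,p_D}).
\]
Let $\Pi$ be the set of these projections, so that $|\Pi|=d^D\le n$. Under each $\pi\in\Pi$, each of the $M$ values has exactly $n/M$ preimages. Define the coverage function and the cost
\[
\bar g(S)=\frac1{|\Pi|}\sum_{\pi\in\Pi}|\pi(S)|,\qquad\ell(S)=\frac{|S|}{M}.
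\]
Finally, with $G$ from Lemma~\ref{lem:gadget}, let
\[
Y=B_{D,\rho D}\bigl(G,\Z_m^d\bigr),
\]
and let $\Yc$ be the set of possible values of $Y$.

\begin{lemma}\label{lem:Y}
The random set $Y$ has the following properties.
\begin{enumerate}
\item[(i)] $Y$ is $(1/M)$-spanning, and $\Pr[e\in Y]$ does not depend on $e$.
\item[(ii)] $\bar g(S)-\ell(S)\le\tau_0$ for every $Y\in\Yc$ and every $S\subseteq Y$.
\item[(iii)] $\Yc$ has $\poly(n)$ members and can be listed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the spanning property of $G$ to $h(\cdot\mid\varnothing)/h(\Z_m^d\mid\varnothing)$. This gives~\eqref{eq:hyp} with $T=G$, $Q_0=\Z_m^d$ and $a=1/d$; the case of constant $h$ is trivial. By Lemma~\ref{lem:product} with $b=0$, the set $Y$ is spanning with parameter at most
\[
2^Dd^{-\rho D}=\Bigl(\frac{2}{wm}\Bigr)^D\le\frac1M.
\]
The second claim follows from translation invariance.

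(ii) Fix the copies $G_1,\dots,G_D$ that define $Y$, and let $L_{i,1},\dots,L_{i,d}$ be the lists of $G_i$. For $p\in[d]^D$, let $C_p$ be the set of all $v\in\Z_m^D$ such that $v_i\notin L_{i,p_i}$ for at most $2\rho D$ indices $i$. Choosing these indices first and the symbols afterwards, we get
\[
|C_p|\le2^D\,m^{2\rho D}\,(tw^2)^D=(2tw^4)^D\le\tau_0.
\]

Fix $e\in Y$. There is a set $I$ with $|I|\le\rho D$ such that $e_i\in G_i$ for all $i\notin I$. Choose $p$ uniformly. For $i\notin I$, the events $e_{i,p_i}\notin L_{i,p_i}$ are independent and have probability at most $R/d$. If $\pi_p(e)\notin C_p$, at least $\rho D$ of them occur. Therefore
\[
\Pr_p[\pi_p(e)\notin C_p]\le2^D\Bigl(\frac Rd\Bigr)^{\rho D}\le\Bigl(\frac{2R}{wm}\Bigr)^D\le\frac1M.
\]
Now average the inequality $|\pi_p(S)|\le|C_p|+|\{e\in S:\pi_p(e)\notin C_p\}|$ over $p$.

(iii) The set $Y$ is determined by $D=O(\log n)$ subsets of the set $\Z_m^d$, whose size is constant.
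\end{proof}

\subsection{Submodular Surrogates}
Parts (i) and (ii) already rule out a surrogate.

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
Take $u>5/\epsilon$ and $g=\bar g$. By Lemma~\ref{lem:Y}(ii), $h(Y)\le\tau_0$ for all $Y\in\Yc$. Put $h'=\min\{h,k\}$, and let $O$ consist of $k$ independent uniform points of $\Omega$, independent of $Y$. Lemma~\ref{lem:Y}(i), applied to $h'/k$, gives
\[
\E\,h'(O\mid Y)\le k\cdot\frac kM=k^{-3}.
\]
Two of the points collide under a given projection with probability $1/M$. Hence the non-negative variable $k-g(O)+\ell(O)$ has expectation at most $\bigl(\binom k2+k\bigr)/M\le k^{-3}$.

By Markov's inequality, some outcome makes both variables at most $1$. For this outcome $g(O)-\ell(O)\ge k-1$ and $h'(O)\le\tau_0+1<k$. Thus $h(O)\le\tau_0+1\le k^\epsilon$.
\end{proof}

\section{The Constraint}\label{sec:constraint}
The constraint combines the sets $Y$ with a large code. Let $\tau$ be an integer with $\tau_0\le\tau\le k/4$.

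\begin{definition}
Sets $O_1,\dots,O_N\subseteq\Omega$, each of size at most $k$, form a \emph{$\tau$-code} if the following conditions hold.
\begin{enumerate}
\item[(C1)] For every $H\subseteq\Omega$ with $|H|\le n/k^2$, at most $n$ indices $j$ satisfy $|O_j\cap H|>\tau$.
\item[(C2)] For every $\pi\in\Pi$ and every $J\subseteq[N]$ with $|J|\le3k/\tau$, we have $\bigl|\bigcup_{j\in J}\pi(O_j)\bigr|\ge(k-\tau)|J|$.
\end{enumerate}
\end{definition}

Given a $\tau$-code, define
\begin{equation}\label{eq:F}
\Ic_Y=\{S\subseteq\Omega:|S\setminus Y|\le\tau\},\qquad\Fc=\bigcup_{Y\in\Yc}\Ic_Y\ \cup\ \bigcup_{j\in[N]}2^{O_j}.
\end{equation}
Each $\Ic_Y$ and each $2^{O_j}$ is a partition matroid. The family $\Fc$ is down-closed and contains all singletons.

\begin{lemma}\label{lem:randomcode}
For $\tau=\tau_0$ there is a $\tau$-code with $N=2^\tau$.
\end{lemma}

\begin{proof}
Let each $O_j$ consist of $k$ uniform points of $\Omega$, with all points independent.

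Fix $H$ with $|H|\le n/k^2$. The events $|O_j\cap H|>\tau$ are independent, and each has probability at most $\binom k\tau k^{-2\tau}\le k^{-\tau}$. So (C1) fails with probability at most
\[
2^nN^nk^{-\tau n}=\bigl(2(2/k)^\tau\bigr)^n=o(1).
\]

Next fix $\pi$ and $J$ with $1\le i=|J|\le3k/\tau\le k$. The sets $\pi(O_j)$, $j\in J$, are formed by $ik\le k^2$ independent uniform values. Given the earlier values, each value repeats one of them with probability at most $k^2/M$. If (C2) fails for $\pi$ and $J$, at least $\tau i$ values are repeats. This has probability at most $(k^2\cdot k^2/M)^{\tau i}=k^{-\tau i}$. So (C2) fails with probability at most $n\sum_{i\ge1}(2/k)^{\tau i}=o(1)$.
\end{proof}

\section{Unregularized Problem}\label{sec:easy}
In this section $\Fc$ is given by~\eqref{eq:F} for an arbitrary $\tau$-code, and $g\colon2^\Omega\to\R_+$ is any submodular function. Put $V=\max_{A\in\Fc}g(A)$. We may assume $V>0$. Let $\eta=1/k$, and define
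\[
\mu_Y(e)=\E\,g\bigl(e\mid Y(\eta)\bigr)\qquad\text{for fixed }Y\in\Yc\text{ and }e\notin Y.
\]
Algorithm~\ref{alg} keeps only those codewords that contain many elements of large marginal value.

\begin{algorithm}[htbp]
\caption{\textsc{Span and Decode}}\label{alg}
\KwIn{value oracle for $g$, the family $\Yc$, the code $O_1,\dots,O_N$}
\KwOut{a list of partition matroids contained in $\Fc$}
\ForEach{$Y\in\Yc$}{
For each $e\notin Y$, let $\hat\mu_Y(e)$ be the mean of $n^5$ independent samples of $g(e\mid Y(\eta))$\;
Let $H_Y$ consist of the $n/k^2$ elements of $\Omega\setminus Y$ with the largest $\hat\mu_Y$, or of all of them if there are fewer\;
Output $\Ic_Y$, and output $2^{O_j}$ for every $j$ with $|O_j\cap H_Y|>\tau$\;
}
\end{algorithm}

By Lemma~\ref{lem:Y}(iii) and (C1), the algorithm makes $\poly(n)$ queries and outputs $\poly(n)$ matroids.

\subsection{Accuracy of the Estimates}
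\begin{lemma}\label{lem:estimate}
With probability at least $1-1/k$, we have $|\hat\mu_Y(e)-\mu_Y(e)|\le V/n$ for all $Y\in\Yc$ and $e\notin Y$.
\end{lemma}

\begin{proof}
The empty set and all singletons are feasible, so $g(S)\le nV$ for all $S$. Thus every marginal value lies in $[-nV,V]$. By Hoeffding's inequality, a given estimate errs by more than $V/n$ with probability at most $2e^{-n/2}$. There are only $\poly(n)$ estimates.
\end{proof}

\subsection{A Technical Lemma}
The spanning property concerns monotone functions. We transfer it to $g$ by adding a modular correction whose average value on $Y$ is small.

\begin{lemma}\label{lem:goodY}
Some $Y\in\Yc$ satisfies $\sum_{e\notin Y}\mu_Y(e)^+\le10nV/k^4$.
\end{lemma}

\begin{proof}
The function $f(S)=\E\,g(S(\eta))$ is non-negative and submodular. For $Y\in\Yc$ we have $f(Y)\le V$, because all subsets of $Y$ are feasible. Also $f(e\mid Y)=\eta\,\mu_Y(e)$ for $e\notin Y$.

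Put $z_e=\bigl(-f(e\mid\Omega\setminus\{e\})\bigr)^+$ and $z(S)=\sum_{e\in S}z_e$. By submodularity, $f+z$ is monotone. To bound $z$, let $U=\{e:z_e>0\}$. Then
\[
0\le\E\,g\bigl(\Omega(\eta)\cup U\bigr)\le f(\Omega)+\sum_{e\in U}\E\,g\bigl(e\mid\Omega(\eta)\bigr)=f(\Omega)-\frac{1-\eta}{\eta}\,z(\Omega).
\]
Hence $z(\Omega)\le f(\Omega)$.

Now let $Y$ be random, and put $\theta=\Pr[e\in Y]$. By Lemma~\ref{lem:sample}(ii),
\[
\E\,z(Y)=\theta z(\Omega)\le\theta f(\Omega)\le\E f(Y)\le V.
\]
So the event $\mathcal A$ that $f(Y)+z(Y)\le4V$ has probability at least $1/2$.

Let $h=\min\{f+z,5V\}/(5V)$, which belongs to $\Hc(\Omega)$. On the event $\mathcal A$, every $e\notin Y$ satisfies
\[
5V\,h(e\mid Y)\ge\min\{f(e\mid Y)+z_e,\ V\}\ge\eta\,\mu_Y(e)^+.
\]
The last step uses $z_e\ge0$, the monotonicity of $f+z$, and $\mu_Y(e)\le V$. Since $Y$ is $(1/M)$-spanning,
\[
\E\Bigl[\frac\eta n\sum_{e\notin Y}\mu_Y(e)^+\ \Big|\ \mathcal A\Bigr]\le\frac{10V}{M}.
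\]
The lemma follows because $\eta M=k^4$.
\end{proof}

\subsection{Performance Guarantee}
\begin{lemma}\label{lem:easy}
With probability at least $1-1/k$, one of the matroids output by Algorithm~\ref{alg} contains a set of value at least $(1-13/k)V$.
\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:estimate}, and fix $Y$ from Lemma~\ref{lem:goodY}. Suppose $e\notin Y\cup H_Y$. Then $|H_Y|=n/k^2$, and
\begin{equation}\label{eq:light}
\mu_Y(e)\le\min_{e'\in H_Y}\mu_Y(e')+\frac{2V}{n}\le\frac{10V}{k^2}+\frac{2V}{n}\le\frac{12V}{k^2}.
\end{equation}

Let $A\in\Fc$ satisfy $g(A)=V$. If $A$ lies in one of the output matroids, we are done. Otherwise $A\subseteq O_j$ for some $j$ with $|O_j\cap H_Y|\le\tau$. Put $P=A\cap(Y\cup H_Y)$. Then $Y(\eta)\cup P$ always belongs to $\Ic_Y$, and
\begin{align*}
(1-\eta)V&\le\E\,g\bigl(Y(\eta)\cup A\bigr)\\
&\le\E\,g\bigl(Y(\eta)\cup P\bigr)+\sum_{e\in A\setminus P}\mu_Y(e)\\
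&\le\max_{S\in\Ic_Y}g(S)+\frac{12V}{k}.
\end{align*}
The first inequality is Lemma~\ref{lem:sample}(i) for $S\mapsto g(S\cup A)$. The second is submodularity, and the third uses~\eqref{eq:light} and $|A|\le k$.
\end{proof}

\section{Regularized Problem}\label{sec:hard}
We keep the same $\Fc$ and introduce the cost $\ell(S)=|S|/M$. The hard objectives are bounded above by $\bar g$, so that no set in $\Ic_Y$ has a large profit. They also give a small value to a prescribed collection of codewords.

\subsection{The Objective Functions}
Fix $\pi\in\Pi$, and write $A_j=\pi(O_j)$ and $A(J)=\bigcup_{j\in J}A_j$. For $X\subseteq\Z_m^D$ and $J,\Lambda\subseteq[N]$, define
\begin{align*}
\delta(X,J)&=|X\cup A(J)|-(k-2\tau)|J|,\\
\rk_{\pi,\Lambda}(X)&=\min\Bigl\{k,\ \min_{J\subseteq\Lambda,\ |J|\le2k/\tau}\delta(X,J)\Bigr\}.
\end{align*}
This is a variant of the rank function of \citet{BH18}. We verify directly the properties that we need. By (C2),
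\begin{equation}\label{eq:delta}
\delta(X,J)\ge|X\setminus A(J)|+\tau|J|\qquad\text{whenever }|J|\le3k/\tau.
\end{equation}
In particular, if $\rk_{\pi,\Lambda}(X)<k$, then every minimizer $J$ has $|J|<k/\tau$.

\begin{lemma}\label{lem:rank}
The function $\rk=\rk_{\pi,\Lambda}$ is monotone and submodular, and $0\le\rk(X)\le|X|$. Moreover, $\rk(A_j)\le2\tau$ for $j\in\Lambda$, and $\rk(A_j)\ge k-\tau$ for $j\notin\Lambda$.
\end{lemma}

\begin{proof}
Monotonicity is immediate. Non-negativity follows from~\eqref{eq:delta}, and $J=\varnothing$ gives $\rk(X)\le|X|$.

Consider two sets $X,X'$. If one of them has rank $k$, the submodular inequality follows from monotonicity and $\rk\le k$. Otherwise take minimizers $J,J'$. Both have size less than $k/\tau$, so $J\cup J'$ and $J\cap J'$ are admissible. Put $U=X\cup A(J)$ and $U'=X'\cup A(J')$. Then
\[
(X\cup X')\cup A(J\cup J')=U\cup U',\qquad(X\cap X')\cup A(J\cap J')\subseteq U\cap U'.
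\]
Therefore
\[
\delta(X\cup X',J\cup J')+\delta(X\cap X',J\cap J')\le\delta(X,J)+\delta(X',J'),
\]
which proves submodularity.

If $j\in\Lambda$, then $\delta(A_j,\{j\})\le2\tau$. If $j\notin\Lambda$ and $J$ is admissible, then $|J\cup\{j\}|=|J|+1\le3k/\tau$. So (C2) gives
\[
\delta(A_j,J)\ge(k-\tau)(|J|+1)-(k-2\tau)|J|\ge k-\tau.\qedhere
\]
\end{proof}

Now define
\[
g_\Lambda(S)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\rk_{\pi,\Lambda}\bigl(\pi(S)\bigr).
\]
We have $\pi(S\cup S')=\pi(S)\cup\pi(S')$ and $\pi(S\cap S')\subseteq\pi(S)\cap\pi(S')$. Hence $g_\Lambda$ is monotone and submodular, with values in $[0,k]$.

\begin{lemma}\label{lem:profit}
The following statements hold for the objective $g_\Lambda-\ell$.
\begin{enumerate}
\item[(i)] A set has profit at most $2\tau$ if it belongs to some $\Ic_Y$, or if it is contained in some $O_j$ with $j\in\Lambda$.
\item[(ii)] If $\Lambda\ne[N]$, then every optimal solution has profit at least $k/2$ and size at most $k$.
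\end{enumerate}
\end{lemma}

\begin{proof}
If $S\in\Ic_Y$, then Lemmas~\ref{lem:rank} and~\ref{lem:Y}(ii) give
\[
g_\Lambda(S)\le\bar g(S)\le\bar g(S\cap Y)+\tau\le\ell(S)+\tau_0+\tau.
\]
If $S\subseteq O_j$ with $j\in\Lambda$, then $g_\Lambda(S)\le2\tau$. This proves (i).

For $j\notin\Lambda$, the set $O_j$ has profit at least $k-\tau-1>k/2\ge2\tau$. By (i), an optimal solution therefore lies in no $\Ic_Y$, and so it is contained in a codeword.
\end{proof}

\subsection{Query Complexity}
Write $g_0=g_{[N]}$, and $g_j=g_{[N]\setminus\{j\}}$ for $j\in[N]$.

\begin{lemma}\label{lem:hard}
For every randomized algorithm that makes at most $q$ value queries and returns $S\in\Fc$, there is $j\in[N]$ such that, on input $g_j$,
\[
\E[g_j(S)-\ell(S)]\le2\tau+\frac{k(qnk+1)}{N}.
\]
\end{lemma}

\begin{proof}
We first show that a fixed query distinguishes $g_j$ from $g_0$ for at most $nk$ indices $j$. Let $X$ be the image of the query under $\pi$. Removing $j$ from $\Lambda=[N]$ cannot decrease the rank of $X$. If this rank is $k$, it does not change. Otherwise fix a minimizer $J$. Then $|J|<k$, and the rank does not change for $j\notin J$. The claim follows since $|\Pi|\le n$.

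Fix the random bits of the algorithm and run it on $g_0$. Let $S_0$ be the output. For all but $qnk$ indices $j$, the run on $g_j$ receives the same answers and also returns $S_0$.

Suppose that $S_0$ has profit more than $2\tau$ under $g_j$. By Lemma~\ref{lem:profit}(i), $S_0\subseteq O_j$. By the same lemma, $S_0$ then has profit at most $2\tau$ under every $g_{j'}$ with $j'\ne j$.

Hence the algorithm obtains profit more than $2\tau$ for at most $qnk+1$ indices, and its profit never exceeds $k$. Averaging over a uniform $j$ and over the random bits proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:card}]
Choose $u>5/\epsilon$, and use the code of Lemma~\ref{lem:randomcode}. Then $\tau=k^{5/u}$, $N=2^\tau$ and $n=k^{5d}$. Choose $0<c<1/(ud)$. For large $D$ we have $k\ge n^c$ and $2^{n^c}\le\sqrt N$.

Part~(a) is Lemma~\ref{lem:easy}. For $q\le\sqrt N$, the bound in Lemma~\ref{lem:hard} is at most $2\tau+1\le k^\epsilon$. Together with Lemma~\ref{lem:profit}(ii), this gives part~(b).

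For the corollary, apply~(b) to an algorithm whose output has size at most $k$. Then $\ell(S)\le1$, so $\E\,g(S)\le2k^\epsilon$. The set $OPT$ obeys the cardinality bound and has value at least $k/2$.
\end{proof}

\section{Polynomial Time}\label{sec:time}
The only step of Algorithm~\ref{alg} that may be slow is listing the codewords that meet $H_Y$ in more than $\tau$ elements. We now choose a code for which this step is efficient.

\subsection{An Algebraic Code}
Take $u=10$, so that $\tau_0=\sqrt k$. Recall that $k$ is a power of two. Put
\[
\nu=5d-1,\qquad\lambda=\lfloor k^{1-1/\nu}\rfloor+1,\qquad\Delta=\lfloor k^{1/(2\nu)}\rfloor,\qquad\tau=\nu\lambda\Delta.
\]
Then $n=k^{\nu+1}$ and $\tau=\Theta(k^{1-1/(2\nu)})$. For large $D$ we have
\begin{equation}\label{eq:par}
\tau_0\le\tau\le k/4,\qquad16k\Delta\le\tau^2,\qquad n/k^2<\lambda^\nu\le n.
\end{equation}

Let $E\in\Fk[x]$ be irreducible of degree $\Delta$. The codewords are indexed by the $N=k^\Delta$ polynomials $\phi\in\Fk[x]$ of degree less than $\Delta$. Following \citet{PV05}, put $\phi_i=\phi^{\lambda^i}\bmod E$ and
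\[
P_\phi=\bigl\{(x,\phi_0(x),\dots,\phi_{\nu-1}(x)):x\in\Fk\bigr\}\subseteq\Fk^{\nu+1}.
\]
Choose a uniformly random bijection $\sigma\colon\Fk^{\nu+1}\to\Omega$, and let $O_\phi=\sigma(P_\phi)$. The pair $(E,\sigma)$ describes $\Fc$ and can be sampled in polynomial time.

Membership in $\Fc$ is easy to test. First check the families $\Ic_Y$. A set that lies in none of them has more than $\tau\ge\Delta$ elements, and interpolation from $\Delta$ of them leaves at most one candidate $\phi$.

The next lemma is the argument of \citet{GUV09}.

\begin{lemma}\label{lem:decode}
For every $\sigma$, condition (C1) holds, and the indices $\phi$ with $|O_\phi\cap H|>\tau$ can be listed in polynomial time.
\end{lemma}

\begin{proof}
We have $|H|<\lambda^\nu$. By linear algebra we can therefore find a non-zero $F\in\Fk[y_0,\dots,y_{\nu-1}]$, of degree less than $\lambda$ in each variable, that vanishes on the last $\nu$ coordinates of every point of $\sigma^{-1}(H)$.

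Suppose $|O_\phi\cap H|>\tau$. The polynomial $F(\phi_0(x),\dots,\phi_{\nu-1}(x))$ has degree less than $\tau$ and more than $\tau$ roots, so it is zero. Reducing modulo $E$, we see that $\phi$, as an element of the field $\Fk[x]/(E)$, is a root of
\[
F^*(Z)=F\bigl(Z,Z^\lambda,\dots,Z^{\lambda^{\nu-1}}\bigr).
\]
Distinct monomials of $F$ give distinct powers of $Z$. Hence $F^*$ is non-zero and has degree less than $\lambda^\nu\le n$. Its roots can be found in polynomial time \citep{Ber70}, and each root can be checked directly.
\end{proof}

\begin{lemma}\label{lem:pairs}
With probability $1-o(1)$ over $\sigma$, for all $\pi\in\Pi$ and all $\phi\ne\psi$, the sets $A_\phi=\pi(O_\phi)$ satisfy
\begin{equation}\label{eq:pairs}
|A_\phi|\ge k-2\Delta,\qquad|A_\phi\cap A_\psi|\le2\Delta.
\end{equation}
In that case (C2) holds.
\end{lemma}

\begin{proof}
The set $P_\phi\cup P_\psi$ has between $2k-\Delta$ and $2k$ points. Reveal $\sigma$ on these points one at a time. Each value of $\pi\circ\sigma$ repeats an earlier one with conditional probability at most $2k(n/M)/(n-2k)\le4k/M$. So the probability of at least $\Delta$ repeats is at most $(2k\cdot4k/M)^\Delta=(8/k^3)^\Delta$.

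There are at most $nk^{2\Delta}$ triples $(\pi,\phi,\psi)$, and $n(8/k)^\Delta=o(1)$. Thus, with probability $1-o(1)$, we always have $|A_\phi\cup A_\psi|\ge2k-2\Delta$. Both sets have size at most $k$, which gives~\eqref{eq:pairs}.

By~\eqref{eq:pairs}, $|A(J)|\ge(k-2\Delta|J|)|J|$. For $|J|\le3k/\tau$, condition~\eqref{eq:par} gives $2\Delta|J|\le\tau$.
\end{proof}

\subsection{Evaluating the Objective}
For the NP-hardness proof we must compute $g_\Lambda$ without enumerating $\Lambda$.

\begin{lemma}\label{lem:evaluate}
If~\eqref{eq:pairs} holds, then $g_\Lambda(S)$ can be computed in polynomial time, given a membership test for $\Lambda$.
\end{lemma}

\begin{proof}
It suffices to compute $\rk(X)=\rk_{\pi,\Lambda}(X)$. If $|X|>k^3$, then $\delta(X,J)\ge k^3-2k^2\ge k$ for every admissible $J$, so $\rk(X)=k$. Otherwise $|\pi^{-1}(X)|\le n/k^2$. Since $|O_\phi\cap\pi^{-1}(X)|\ge|A_\phi\cap X|$, Lemma~\ref{lem:decode} lets us list
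\[
K=\{\phi\in\Lambda:|A_\phi\cap X|>\tau\}.
\]

Let $J$ be admissible and let $\phi\in J\setminus K$. By~\eqref{eq:pairs} and~\eqref{eq:par}, removing $\phi$ from $J$ decreases $|X\cup A(J)|$ by at least $k-2\Delta|J|-\tau\ge k-2\tau$. So $\delta(X,J)$ does not increase, and we may restrict the minimum to $J\subseteq K$. There are two cases.

\begin{enumerate}
\item[(i)] Suppose $|K|\le3k/\tau$. By~\eqref{eq:delta}, every $J\subseteq K$ with $|J|>2k/\tau$ has $\delta(X,J)>k$. Hence $\rk(X)=\min\{k,\min_{J\subseteq K}\delta(X,J)\}$. The function $J\mapsto\delta(X,J)$ is submodular, so it can be minimized in polynomial time \citep{GLS81}.

\item[(ii)] Suppose $|K|>3k/\tau$. We claim that $\rk(X)=k$. If not, take a minimizer $J$, so that $|J|<k/\tau$. Choose $K'\subseteq K\setminus J$ with $|K'|=\lceil2k/\tau\rceil$. Then $|J\cup K'|\le4k/\tau$. For each $\phi\in K'$, at least $\tau-8k\Delta/\tau\ge\tau/2$ elements of $A_\phi\cap X$ lie in no other $A_\psi$ with $\psi\in J\cup K'$. Therefore $|X\setminus A(J)|\ge k$. By~\eqref{eq:delta}, $\delta(X,J)\ge k$, a contradiction.\qedhere
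\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Take $\sigma$ satisfying~\eqref{eq:pairs}. By Lemmas~\ref{lem:decode} and~\ref{lem:pairs}, the sets $O_\phi$ form a $\tau$-code. Algorithm~\ref{alg} then runs in polynomial time, and Lemma~\ref{lem:easy} applies.

Both $k/\tau$ and $\Delta$ are $n^{\Omega(1)}$. So there is $c>0$ such that, for large $D$,
\[
k\ge n^c,\qquad2^{n^c}\le\sqrt N,\qquad n^{-c}k/2-1\ge3\tau.
\]
By Lemma~\ref{lem:profit}(ii), an algorithm achieving~\eqref{eq:guarantee} with $\alpha=n^{-c}$ has expected profit at least $3\tau$ on every $g_\Lambda$ with $\Lambda\ne[N]$. With at most $2^{n^c}$ queries, Lemma~\ref{lem:hard} limits the expected profit on some such input to $2\tau+1$. This proves the query bound.

Now let a Boolean formula with $v$ variables be given. Choose the least sufficiently large $D$ with $\Delta\ge v$. The possible values of $k$ form a geometric sequence, so $n=\poly(v)$. Sample $(E,\sigma)$. Let $\phi$ encode the assignment in which the $i$-th variable is true exactly when the $i$-th coefficient of $\phi$ is non-zero. Let $\Lambda$ consist of the polynomials that encode non-satisfying assignments. The procedure of Lemma~\ref{lem:evaluate} yields a polynomial-size circuit, which computes $g_\Lambda$ whenever~\eqref{eq:pairs} holds. This happens with probability $1-o(1)$, and we assume it below.

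If the formula is unsatisfiable, every feasible set has profit at most $2\tau$. If it is satisfiable, the algorithm has expected profit at least $3\tau$. Profits are at most $k$, so it then finds a feasible set of profit more than $2\tau$ with probability at least $\tau/k$. Polynomially many repetitions decide satisfiability with bounded error.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A down-closed constraint can be as easy as a matroid for every non-negative submodular objective, and still become polynomially inapproximable when a tiny uniform cost or one cardinality bound is added. In the value oracle model the loss is $k^{1-\epsilon}$ for optima of size at most $k$, against a trivial upper bound of $k$. Positive results for regularized maximization must therefore use more about the constraint than the existence of an approximation algorithm.

Our constraints are built for the purpose, and the exponent $c$ is very small. We do not know the largest possible gap as a function of $n$. We also do not know whether the gap $k^{1-\epsilon}$ can be attained with a polynomial-time algorithm on the easy side.

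\begin{thebibliography}{99}

\bibitem[Adamczyk et~al.(2026)]{AUV26}
Adamczyk, M., Ueltzen, R., and Vondr\'ak, J. (2026). Optimal universal sets for submodular functions. arXiv:2611.23637.

\bibitem[Aggarwal and Du(2026)]{AD26}
Aggarwal, V. and Du, D. (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

\bibitem[Ahlswede et~al.(1976)]{AGK76}
Ahlswede, R., G\'acs, P., and K\"orner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 34:157--177.

\bibitem[Badanidiyuru and Vondr\'ak(2014)]{BV14}
Badanidiyuru, A. and Vondr\'ak, J. (2014). Fast algorithms for maximizing submodular functions. In \emph{SODA}.

\bibitem[Balcan and Harvey(2018)]{BH18}
Balcan, M.-F. and Harvey, N.~J.~A. (2018). Submodular functions: Learnability, structure, and optimization. \emph{SIAM Journal on Computing}, 47(3). arXiv:1008.2159.

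\bibitem[Berlekamp(1970)]{Ber70}
Berlekamp, E.~R. (1970). Factoring polynomials over large finite fields. \emph{Mathematics of Computation}, 24:713--735.

\bibitem[Bodek and Feldman(2022)]{BF22}
Bodek, K. and Feldman, M. (2022). Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. arXiv:2204.03412.

\bibitem[Buchbinder and Feldman(2024)]{BF24}
Buchbinder, N. and Feldman, M. (2024). Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{STOC}.

\bibitem[Buchbinder et~al.(2014)]{BFNS14}
Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2014). Submodular maximization with cardinality constraints. In \emph{SODA}, pages 1433--1452.

\bibitem[Calinescu et~al.(2011)]{CCPV11}
Calinescu, G., Chekuri, C., P\'al, M., and Vondr\'ak, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6):1740--1766.

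\bibitem[Chekuri et~al.(2014)]{CVZ14}
Chekuri, C., Vondr\'ak, J., and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing}, 43(6):1831--1879.

\bibitem[Chen et~al.(2027)]{CGLSZ27}
Chen, S., Gao, Y., Lin, K., Sun, X., and Zhang, J. (2027). The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

\bibitem[Dobzinski and Vondr\'ak(2012)]{DV12}
Dobzinski, S. and Vondr\'ak, J. (2012). From query complexity to computational complexity. In \emph{STOC}.

\bibitem[Feige et~al.(2011)]{FMV11}
Feige, U., Mirrokni, V.~S., and Vondr\'ak, J. (2011). Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40(4):1133--1153.

\bibitem[Feldman(2021)]{Fel21}
Feldman, M. (2021). Guess free maximization of submodular and linear sums. \emph{Algorithmica}, 83.

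\bibitem[Feldman et~al.(2011)]{FNS11}
Feldman, M., Naor, J., and Schwartz, R. (2011). A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, pages 570--579.

\bibitem[Gr\"otschel et~al.(1981)]{GLS81}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica}, 1(2):169--197.

\bibitem[Guruswami et~al.(2009)]{GUV09}
Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56(4).

\bibitem[Harshaw et~al.(2019)]{HFWK19}
Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. (2019). Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In \emph{ICML}.

\bibitem[Kulik et~al.(2021)]{KST21}
Kulik, A., Shachnai, H., and Tamir, G. (2021). On Lagrangian relaxation for constrained maximization and reoptimization problems. \emph{Discrete Applied Mathematics}, 296.

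\bibitem[Lu et~al.(2021)]{LYG21}
Lu, C., Yang, W., and Gao, S. (2021). Regularized non-monotone submodular maximization. arXiv:2103.10008.

\bibitem[Parvaresh and Vardy(2005)]{PV05}
Parvaresh, F. and Vardy, A. (2005). Correcting errors beyond the Guruswami--Sudan radius in polynomial time. In \emph{FOCS}.

\bibitem[Qi(2022)]{Qi22}
Qi, B. (2022). On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874.

\bibitem[Sviridenko et~al.(2017)]{SVW17}
Sviridenko, M., Vondr\'ak, J., and Ward, J. (2017). Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42(4):1197--1218.

\bibitem[Talagrand(1995)]{Tal95}
Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205.

\end{thebibliography}

\end{document}
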